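\documentclass[12pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\SOL}{\mathrm{SOL}}
\newcommand{\dist}{\mathrm{dist}}

\begin{document}
\title{Global Methods for Worst Equilibrium Seeking and Tight Communication Bounds for Best Equilibrium Seeking in Monotone Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inefficiency of a Nash game is measured at its best or at its worst equilibrium. In monotone games, current methods treat the best equilibrium as a convex problem and the worst as a nonconvex one, for which only stationary points are guaranteed. We show that for the players' actual total loss in Cournot-type games the situation is the reverse. First, if each loss is concave in the rivals' decisions, then the total loss is concave on the equilibrium set. Reversing the sign of the externalities in a regularized Push-Pull method gives global guarantees for the worst equilibrium over directed networks, and a cutting-plane variant needs only polynomially many bits in the dimension $n$ and $\log(1/\epsilon)$. Second, in monotone games with bilinear interactions, approximating the total profit of the best equilibrium within a factor $\alpha$ has communication complexity $2^{\Theta(n/\alpha)}$, up to polynomial factors. The lower bound holds for two players with unlimited computing power. Hence the best factor attainable with polynomial communication is $\Theta(n/\log n)$. In the scalar Nash-Cournot game, the worst equilibrium is computable exactly in polynomial time, while the best is NP-hard to approximate within any constant.
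\end{abstract}

\section{Introduction}
A game with many Nash equilibria (NEs) raises two questions for its designer: how well the players can do at an equilibrium, and how badly they may do. The answers are the numerators of the price of stability and the price of anarchy. Monotone games are a natural setting for these questions, because their equilibria form a convex set and one of them can be found efficiently.

Qiu, Yousefian, and Zhang~\cite{QYZ} developed distributed gradient tracking methods that minimize a strongly convex function over this set. Their example is a Cournot game in which the function to be minimized is the sum of the players' losses. They observe that monotonicity of the game does not make this sum convex, and they add a quadratic term to it. We take that observation as our starting point and ask: {\it Can the players of a monotone game find the best and the worst equilibrium for their own total loss, and how much must they communicate to do so?}

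Consider $m\ge2$ players. Player $i$ chooses $x_i$ in a closed convex set $X_i\subseteq\RR^{n_i}$ and incurs the loss $f_i(x_i,x_{-i})$. Let $n=\sum_i n_i$, $X=\prod_iX_i$, and $F(x)=[\nabla_{x_i}f_i(x)]_{i=1}^m$. When each $f_i$ is convex in $x_i$, the NEs form the solution set of a variational inequality (VI)~\cite[Prop.~1.4.2]{FP},
\[
S\triangleq\SOL(X,F)=\{x\in X\mid \ip{F(x)}{y-x}\ge0\ \text{ for all }y\in X\}.
\]
With $f\triangleq\sum_if_i$, we study the two problems
\begin{equation}\label{eq:problems}
\text{(worst NE)}\quad f^{\max}\triangleq\max_{x\in S}f(x),\qquad\qquad \text{(best NE)}\quad \min_{x\in S}f(x).
\end{equation}
Two difficulties arise. The set $S$ is known only implicitly, through data that are divided among the players. Also, $f$ is typically neither convex nor concave on $X$.

\subsection{Related work}
Methods for optimizing over $S$ include sequential and iterative regularization~\cite{FPSL,KY,SY,QYZ}, stochastic approximation for the price of stability~\cite{JYE}, fixed-point selection~\cite{BAG}, and variance-reduced schemes~\cite{DESSS}. Their global guarantees require a convex objective or a monotone upper-level map. Samadi and Yousefian~\cite{SY} treat the worst NE as a nonconvex problem and compute a stationary point under weak sharpness. A single NE of a monotone game can be found in polynomial time~\cite{Luthi,AFSZ}; see~\cite{HM} for network Cournot games.

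Concavity of a loss in the rivals' decisions is one of the two conditions that define socially concave games~\cite{EMN}. The other is convexity of a positively weighted total loss, which we do not assume. In linear-quadratic network games it is well known that a player's equilibrium payoff is quadratic in its own action~\cite{BCZ}.

Optimal equilibria are NP-hard to find in general bimatrix games~\cite{GZ,CS}, where even finding one NE needs a large amount of communication~\cite{BR}. Set disjointness is a standard source of lower bounds for welfare maximization~\cite{NS}. In contrast, a linear function can be optimized over an intersection of private convex sets with polynomial communication~\cite{VWW}. For maximizing the squared norm over one convex body given by an oracle, the threshold $n/\log n$ is due to Brieden et al.~\cite{BGKKLS}. An oracle bound does not apply to players who know their own sets completely and may send arbitrary messages.

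\subsection{Research gap and contributions}
We know of no efficient global method for the worst NE of a general monotone Cournot game, and of no communication lower bound for its best NE. We obtain the following results.

\noindent{\bf (i)} Suppose each loss is concave in the rivals' decisions. We show that $f$ is concave on $S$, and that the worst NEs solve a VI over $S$ whose map is monotone on all of $X$ and is a sum of local maps. Theorem~\ref{thm:worst} gives global guarantees for a single-timescale method over directed networks, and for a protocol using $O(mn^3\log^2(nL/\epsilon))$ bits. It also follows that a strictly convex $f$ forces the NE to be unique. In this class, therefore, the assumptions of~\cite{QYZ} hold for the total loss only when there is nothing to select.

\noindent{\bf (ii)} For bilinear interactions, Theorem~\ref{thm:best} determines the communication needed to approximate the best total profit within a factor $\alpha$. It is $2^{\Theta(n/\alpha)}$ up to polynomial factors. The upper bound is deterministic and the lower bound allows randomization. For nonnegative quantities and diagonal own-effect matrices, the exponent is $n/\alpha^2$ up to a factor $\log\alpha$.

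\noindent{\bf (iii)} Theorem~\ref{thm:cournot} establishes the same reversal, in terms of running time, for the scalar Cournot model of~\cite{QYZ}. We also show that adding a quadratic term to convexify the total loss can select exactly the worst NE.

\noindent{\bf Outline of the paper.} Section~\ref{sec:worst} treats the worst NE and section~\ref{sec:best} treats the best NE. Section~\ref{sec:cournot} concerns the scalar game, and section~\ref{sec:conc} concludes.

\noindent{\bf Notation.} We write $[m]=\{1,\dots,m\}$ and let $\one$ be the all-ones vector. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The ball of radius $r$ about the origin is $\BB_r$, and $\Pi_K$ is the projection onto $K$. A map $G$ is $\nu$-strongly monotone if $\ip{G(x)-G(y)}{x-y}\ge\nu\|x-y\|^2$ for all $x,y$, and monotone if this holds with $\nu=0$. In a {\it protocol}, the players broadcast bits, and local computation is exact and free. Relaying the bits over a strongly connected digraph multiplies their number by at most $m$.

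\section{The worst equilibrium over directed networks}\label{sec:worst}
We work under the following assumption.
\begin{assumption}\label{as:game}
(a) Each $f_i$ is continuously differentiable and, on $X$, is convex in $x_i$ and concave in $x_{-i}$. (b) The map $F$ is monotone on $X$. (c) The set $S$ is nonempty and bounded.
\end{assumption}
The set $S$ is then compact and convex~\cite[Thm.~2.3.5]{FP}. Concavity in $x_{-i}$ holds whenever the interactions are bilinear, as in linear-demand Cournot games, linear-quadratic network games, and polymatrix games. It also holds in Cournot markets with nonnegative quantities and convex inverse demand.

Let $F_i(x)\in\RR^n$ have $i$th block $\nabla_{x_i}f_i(x)$ and all other blocks zero, so that $F=\sum_iF_i$. Define
\[
H_i\triangleq 2F_i-\nabla f_i,\qquad H\triangleq\textstyle\sum_iH_i=2F-\nabla f .
\]
Thus $H_i$ is the gradient of $f_i$ with the signs of the rivals' blocks reversed, and player $i$ can evaluate it alone. For the algorithms we take $X=\RR^n$, as in~\cite{QYZ}, where constraints enter the losses through Moreau smoothing. Remark~\ref{rem:compact} covers compact $X$.
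\begin{assumption}\label{as:smooth}
We have $X=\RR^n$ and $\emptyset\ne S\subseteq\BB_1$. For some $L\ge1$, each $\nabla f_i$ is $(L/m)$-Lipschitz and satisfies $\|\nabla f_i(0)\|\le L/m$.
\end{assumption}
The unit radius is only a choice of scale. Call $T=\sum_iT_i$ {\it admissible} if $T$ is monotone, each $T_i$ is $(L/m)$-Lipschitz, and $\|T_i(0)\|\le L/m$. Given such a map and $\epsilon\in(0,1]$, set
\begin{equation}\label{eq:G}
\lambda\triangleq\frac{\epsilon}{20L},\quad \nu\triangleq\frac{\epsilon^2}{100L},\quad
G_i(x)\triangleq F_i(x)+\lambda T_i(x)+\frac{\nu x+L\,(x-\Pi_{\BB_2}(x))}{m}.
\end{equation}
Each $G_i$ is $(3L/m)$-Lipschitz, and $G\triangleq\sum_iG_i$ is $\nu$-strongly monotone. We denote the unique zero of $G$ by $x^\circ$. Algorithm~\ref{alg:pp} applies the Push-Pull iteration~\cite{PSXN} to these maps with $T_i=H_i$.
\begin{assumption}\label{as:net}
The matrices $\bR,\bC\in\RR^{m\times m}$ are nonnegative with positive diagonals, $\bR\one=\one$, and $\one^\top\bC=\one^\top$. The digraphs induced by $\bR$ and $\bC^\top$ have spanning trees with a common root.
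\end{assumption}
\begin{algorithm}
\caption{Push-Pull with reversed externalities}\label{alg:pp}
\begin{algorithmic}[1]
\STATE {\bf Input:} accuracy $\epsilon$ and stepsize $\gamma$. Player $i$ forms $G_i$ from \eqref{eq:G} with $T_i:=H_i$, and sets $z_{i,0}:=0\in\RR^n$ and $y_{i,0}:=G_i(0)$.
\FOR{$k=0,1,\dots$ and all $i\in[m]$}
\STATE $z_{i,k+1}:=\sum_jR_{ij}(z_{j,k}-\gamma y_{j,k})$;
\STATE $y_{i,k+1}:=\sum_jC_{ij}y_{j,k}+G_i(z_{i,k+1})-G_i(z_{i,k})$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Preliminaries of the analysis of Algorithm~\ref{alg:pp}}
The next result explains why the worst NE is tractable.
\begin{proposition}[Concavity on the equilibrium set]\label{prop:structure}
Let Assumption~\ref{as:game} hold.

\noindent(i) Each $H_i$ is monotone on $X$.

\noindent(ii) Each $f_i$ is concave on $S$, and the set of worst NEs is $\SOL(S,H)$.

\noindent(iii) For all $x\in X$ and $z\in S$, we have $f(z)\le f(x)+\ip{H(x)}{x-z}$.

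\noindent(iv) If $f$ is convex, it is affine on $S$. If $f$ is strictly convex, $S$ is a singleton.
\end{proposition}
\begin{IEEEproof}
(i) This is Rockafellar's observation on saddle functions~\cite{Rock}. The gradient inequalities in $x_i$ and in $x_{-i}$ give
\[
\ip{H_i(x)}{x-y}\ge f_i(x_i,y_{-i})-f_i(y_i,x_{-i}).
\]
Add the same inequality with $x$ and $y$ exchanged.

(ii) Let $x=tx'+(1-t)x''$ with $x',x''\in S$ and $t\in[0,1]$. Concavity in $x_{-i}$, followed by the Nash property of $x'$ and $x''$, gives
\[
f_i(x)\ge tf_i(x_i,x'_{-i})+(1-t)f_i(x_i,x''_{-i})\ge tf_i(x')+(1-t)f_i(x'').
\]
Hence $x\in S$ is a worst NE if and only if $\ip{\nabla f(x)}{z-x}\le0$ for all $z\in S$. Monotonicity gives
\begin{equation}\label{eq:minty}
\ip{F(x)}{x-z}\ge\ip{F(z)}{x-z}\ge0\qquad\text{for all }x\in X,\ z\in S.
\end{equation}
If also $x\in S$, then $\ip{F(x)}{x-z}=0$. So $\ip{H(x)}{z-x}=-\ip{\nabla f(x)}{z-x}$ on $S$, which proves (ii).

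(iii) The Nash property of $z$ and concavity in $x_{-i}$ give
\begin{equation}\label{eq:single}
f_i(z)\le f_i(x_i,z_{-i})\le f_i(x)+\ip{H_i(x)-F_i(x)}{x-z}.
\end{equation}
Sum over $i$ and use \eqref{eq:minty}. Part (iv) follows from (ii).
\end{IEEEproof}
\begin{remark}\label{rem:compact}
The map $F+\lambda H$ is a positive multiple of the gradient map of the game with losses $f_i-\frac{\lambda}{1+\lambda}\sum_{j\ne i}f_j$. So slightly spiteful players keep the game monotone. The slightly altruistic map $F+\lambda\nabla f$ need not be monotone.

Suppose $X$ is compact and $x\in X$ satisfies $\ip{F(x)+\lambda H(x)}{x-y}\le\delta$ for all $y\in X$. By (iii) and \eqref{eq:minty},
\[
f(x)\ge f^{\max}-\delta/\lambda,\qquad \max_{y\in X}\ip{F(x)}{x-y}\le\delta+\lambda\,\mathrm{diam}(X)\max_X\|H\|.
\]
For Lipschitz gradients and a well-bounded set $X$ with a separation oracle, such an $x$ is computable in time polynomial in $n$ and $\log(1/\delta)$~\cite[Thm.~1.5]{AFSZ}.
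\end{remark}

In the next two lemmas, Assumptions~\ref{as:game} and~\ref{as:smooth} hold and $T$ is any admissible map.
\begin{lemma}[Approximate zeros of $G$]\label{lem:reg}
If $\|G(x)\|\le\nu$, then $\|x\|\le3$, $\|F(x)\|\le\epsilon$, and $\ip{T(x)}{x-z}\le\epsilon$ for all $z\in S$.
\end{lemma}
\begin{IEEEproof}
Fix $z\in S$ and let $p=x-\Pi_{\BB_2}(x)$. If $p\neq0$, then $\|x\|>2$ and $p$ is a positive multiple of $x$. In that case $\ip{p}{x-z}\ge\|p\|(\|x\|-1)\ge\|p\|\|x-z\|/3$. With \eqref{eq:minty}, we obtain in all cases
\begin{equation}\label{eq:reg}
\nu\|x-z\|\ge\ip{G(x)}{x-z}\ge\lambda\ip{T(x)}{x-z}+\nu\ip{x}{x-z}+\tfrac L3\|p\|\|x-z\|.
\end{equation}
We have $\ip{T(x)}{x-z}\ge\ip{T(z)}{x-z}\ge-2L\|x-z\|$ and $\ip{x}{x-z}\ge-\|x-z\|$. Hence $L\|p\|\le6\nu+6\lambda L\le L$, and so $\|x\|\le3$. It follows that
\[
\|F(x)\|\le\nu+4\lambda L+3\nu+L\|p\|\le10\nu+10\lambda L\le\epsilon.
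\]
Finally, use $\|x-z\|\le4$ and $\ip{x}{x-z}\ge-\|z\|^2/4\ge-1/4$ in \eqref{eq:reg}. This gives $\lambda\ip{T(x)}{x-z}\le5\nu=\lambda\epsilon$.
\end{IEEEproof}
\begin{lemma}[A cutting-plane protocol]\label{lem:ellipsoid}
A deterministic protocol finds a point $x$, known to all players, with $\|G(x)\|\le\nu$. It uses $O(n^2\log(2L/\epsilon))$ evaluations of each $G_i$ and $O(mn^3\log^2(nL/\epsilon))$ bits.
\end{lemma}
\begin{IEEEproof}
All players run the same central-cut ellipsoid method, in the spirit of~\cite{Luthi}, starting from $\BB_4$. Let $\eta=\nu^2/(48L)$ and $r=\nu^2/(200L^2)$. We show that the ball $x^\circ+\BB_r$ is never cut. It lies in $\BB_4$ by Lemma~\ref{lem:reg}.

If the current center $x$ is outside $\BB_4$, the players keep $\{y\mid\ip{x}{y-x}\le0\}$, which contains $\BB_4$. Otherwise each player broadcasts $G_i(x)$ to accuracy $\eta/m$, using $O(n\log(nL/\epsilon))$ bits. Let $\hat g$ be the sum of these messages. If $\|\hat g\|\le\nu/2$, they stop, and $\|G(x)\|\le\nu$. If not, they keep $\{y\mid\ip{\hat g}{y-x}\le0\}$.

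In the last case $\|G(x)\|\ge\nu/4$, so $\rho\triangleq\|x-x^\circ\|\ge\nu/(12L)$. Therefore $\eta\le\nu\rho/4$, $r\le0.06\,\nu\rho/L$, and $\|\hat g\|\le4L\rho$. For $y\in x^\circ+\BB_r$,
\[
\ip{\hat g}{x-y}\ge\nu\rho^2-\eta\rho-r\|\hat g\|\ge\nu\rho^2/2>0 .
\]
Each cut multiplies the volume by at most $e^{-1/(2n+2)}$. So there are at most $2n(n+1)\ln(4/r)$ cuts.
\end{IEEEproof}

\subsection{Convergence and rate analysis of Algorithm~\ref{alg:pp}}
We follow the three-error argument of~\cite{PSXN}, with a strongly monotone map in place of a gradient.
\begin{proposition}\label{prop:pp}
Let Assumptions~\ref{as:game}--\ref{as:net} hold. There are constants $\kappa,\kappa'>0$, depending only on $\bR$ and $\bC$, such that Algorithm~\ref{alg:pp} with $\gamma=\kappa\nu/L^2$ satisfies $\|G(z_{i,k})\|\le\nu$ for all $i$ and all $k\ge\kappa'(L/\nu)^2\ln(L/\nu)$.
\end{proposition}
\begin{IEEEproof}
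The map $H$ is admissible by Proposition~\ref{prop:structure}(i). By~\cite[Lemmas 1 and 3]{PSXN}, there are vectors $u,v\ge0$, each with entries summing to one, such that $u^\top\bR=u^\top$, $\bC v=v$, and $\theta\triangleq u^\top v>0$. Moreover, $\bR-\one u^\top$ and $\bC-v\one^\top$ have spectral radii below one. Choose norms on $\RR^m$ in which these two matrices contract by a factor $\sigma<1$. Extend them to norms $\|\cdot\|_\bR$ and $\|\cdot\|_\bC$ on $\RR^{m\times n}$ by taking the Euclidean norm of the column norms. These are equivalent to $\|\cdot\|_F$. In this proof, all implied constants depend only on $\bR$ and $\bC$.

Let $Z$, $Y$, and $\mathbf G(Z)$ have rows $z_{i,k}^\top$, $y_{i,k}^\top$, and $G_i(z_{i,k})^\top$. Mark the next iterate by $+$. Put $\bar z=Z^\top u$ and $\bar y=Y^\top\one$. Column stochasticity gives $\bar y=\sum_iG_i(z_{i,k})$. Define
\[
e_1=\|\bar z-x^\circ\|,\qquad e_2=\|Z-\one\bar z^\top\|_\bR,\qquad e_3=\|Y-v\bar y^\top\|_\bC .
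\]
Then $\|\bar y-G(\bar z)\|=O(Le_2)$ and $\|Y\|_F=O(Le_1+Le_2+e_3)$. The updates give
\begin{align*}
\bar z^+&=\bar z-\gamma\theta G(\bar z)-\gamma\theta(\bar y-G(\bar z))-\gamma(Y-v\bar y^\top)^\top u,\\
Z^+-\one(\bar z^+)^\top&=(\bR-\one u^\top)(Z-\one\bar z^\top-\gamma Y),\\
Y^+-v(\bar y^+)^\top&=(\bC-v\one^\top)(Y-v\bar y^\top)+(I-v\one^\top)(\mathbf G(Z^+)-\mathbf G(Z)),\\
Z^+-Z&=(\bR-I)(Z-\one\bar z^\top)-\gamma\bR Y .
\end{align*}
If $\gamma\theta\le\nu/(9L^2)$, then
\[
\|\bar z-\gamma\theta G(\bar z)-x^\circ\|^2\le(1-2\gamma\theta\nu+9\gamma^2\theta^2L^2)e_1^2\le(1-\gamma\theta\nu/2)^2e_1^2 .
\]
Hence, for a constant $c\ge1$,
\begin{align*}
e_1^+&\le(1-\gamma\theta\nu/2)e_1+c\gamma(Le_2+e_3),\\
e_2^+&\le\sigma e_2+c\gamma(Le_1+Le_2+e_3),\\
e_3^+&\le\sigma e_3+cLe_2+c\gamma L(Le_1+Le_2+e_3).
\end{align*}
Let $\kappa_1=4c/(1-\sigma)$, $\kappa_2=2c(\kappa_1+2)/(1-\sigma)$, and $q=1-\gamma\theta\nu/4$. Since $\nu\le L$, a small enough $\kappa$ ensures
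\[
\gamma\theta\le\frac{\nu}{9L^2},\qquad(\kappa_1+\kappa_2)\gamma L\le1,\qquad c(\kappa_1+\kappa_2)\kappa\le\frac\theta4,\qquad q\ge\frac{1+\sigma}2 .
\]
Suppose that $e_1\le t$, $e_2\le\kappa_1\gamma Lt$, and $e_3\le\kappa_2\gamma L^2t$. Then $Le_2+e_3\le(\kappa_1+\kappa_2)\gamma L^2t\le Lt$. Substituting in the three recursions gives the same three bounds at the next iterate, with $qt$ in place of $t$.

At $k=0$ we have $e_1\le3$, $e_2=0$, and $e_3=O(L)$, so we may start with $t=O(L/\nu)$. Thus $\|G(z_{i,k})\|\le3L\|z_{i,k}-x^\circ\|=O(q^kL^2/\nu)$. The claim follows from $1-q=\kappa\theta\nu^2/(4L^2)$.
\end{IEEEproof}

Call $x\in\BB_3$ an {\it $\epsilon$-worst NE} if $\|F(x)\|\le\epsilon$ and $f(x)\ge f^{\max}-\epsilon$.
\begin{theorem}[Global guarantees for the worst NE]\label{thm:worst}
Let Assumptions~\ref{as:game} and~\ref{as:smooth} hold, and let $\epsilon\in(0,1]$.

\noindent(i) [Directed networks] Under Assumption~\ref{as:net}, run Algorithm~\ref{alg:pp} with the stepsize of Proposition~\ref{prop:pp}. After $O((L/\epsilon)^4\log(2L/\epsilon))$ iterations, every player's iterate is an $\epsilon$-worst NE. The constant depends only on $\bR$ and $\bC$.

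\noindent(ii) [Communication] A deterministic protocol finds an $\epsilon$-worst NE with $O(n^2\log(2L/\epsilon))$ gradient evaluations per player and $O(mn^3\log^2(nL/\epsilon))$ bits.

\noindent(iii) [Asymptotic convergence] If $x_\epsilon$ is an $\epsilon$-worst NE for each $\epsilon$, then as $\epsilon\to0$ we have $f(x_\epsilon)\to f^{\max}$, and every limit point of $x_\epsilon$ is a worst NE.
\end{theorem}
\begin{IEEEproof}
Take $T=H$. By Lemma~\ref{lem:reg} and Proposition~\ref{prop:structure}(iii), every $x$ with $\|G(x)\|\le\nu$ is an $\epsilon$-worst NE. Parts (i) and (ii) now follow from Proposition~\ref{prop:pp} and Lemma~\ref{lem:ellipsoid}. For (iii), the points $x_\epsilon$ are bounded, and each limit point $x$ satisfies $F(x)=0$ and $f(x)\ge f^{\max}$.
\end{IEEEproof}
\begin{remark}
The number $f(x)+\epsilon$ is a certified upper bound on the total loss of every NE. As is usual without an error bound on $S$, the guarantee at a fixed $\epsilon$ is one-sided: $f(x)$ may exceed $f^{\max}$.

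The same protocol handles the worst NE for a single player. With $T=H_i$, inequality \eqref{eq:single} gives $f_i(x)\ge\max_Sf_i-5\epsilon$. So $m$ runs also handle the egalitarian criterion $\max_if_i$.
\end{remark}

\section{The best equilibrium under limited communication}\label{sec:best}
We now consider Cournot games with vector decisions and private convex costs.
\begin{assumption}\label{as:cournot}
The losses are
\[
f_i(x)=g_i(x_i)+\tfrac12\ip{x_i}{M_{ii}x_i}+\textstyle\sum_{j\ne i}\ip{x_i}{M_{ij}x_j}.
\]
The block matrix $M$ is public, has symmetric diagonal blocks, and satisfies $M+M^\top\succeq0$ and $\|M\|\le L$. The function $g_i$ is convex, satisfies $g_i(0)=0$, and is known only to player $i$.
\end{assumption}
Assumptions~\ref{as:smooth} and~\ref{as:cournot} hold throughout this section. They imply Assumption~\ref{as:game}, so Theorem~\ref{thm:worst} applies to all these games. Let $g=\sum_ig_i$, and let $D\succeq0$ be the block-diagonal part of $M$. Then $F(x)=\nabla g(x)+Mx$. The total profit is
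\[
U(x)\triangleq-f(x)=\tfrac12\ip{x}{Dx}+\varphi(x),\qquad\text{where }\ \varphi(x)\triangleq-g(x)-\ip{x}{Mx}.
\]
\begin{definition}
Let $U^*=\max_SU$. A point $x$ is an {\it $(\alpha,\epsilon)$-best NE} if $\|F(x)\|\le\epsilon$ and $U(x)\ge U^*/\alpha-\epsilon$. A game is {\it nonnegative} if $D$ is diagonal and $S\subseteq\RR^n_+$.
\end{definition}
Algorithm~\ref{alg:net} replaces the quadratic part of $U$ by each of its tangents at a finite set of points.
\begin{algorithm}
\caption{Best NE seeking by linearization}\label{alg:net}
\begin{algorithmic}[1]
\STATE {\bf Input:} $\alpha$ and $\epsilon$. Set $\delta:=\epsilon/30$ and take $\Omega$ from Lemma~\ref{lem:net}.
\STATE Compute $z$ by Lemma~\ref{lem:ellipsoid} with accuracy $\delta$ and $T:=0$.
\FOR{$w\in\Omega$}
\STATE Compute $x^w$ by Lemma~\ref{lem:ellipsoid} with accuracy $\delta$ and constant maps $T_i:=(M^\top z-D^{1/2}w)/(4m)$.
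\STATE Estimate $U(x^w)$ to accuracy $\delta$.
\ENDFOR
\STATE Return the point $x^w$ with the largest estimate.
\end{algorithmic}
\end{algorithm}

\subsection{Analysis of Algorithm~\ref{alg:net}}
We first show that $\varphi$ is nearly affine on approximate equilibria, whatever the private costs are.
\begin{lemma}\label{lem:affine}
We have $\varphi\ge0$ on $S$. If $\|F(x)\|\le\delta$ and $\|F(z)\|\le\delta$, then
\[
|\varphi(x)-\varphi(z)+\ip{M^\top z}{x-z}|\le2\delta\|x-z\| .
\]
\end{lemma}
\begin{IEEEproof}
If $F(x)=0$, then $\varphi(x)=\ip{\nabla g(x)}{x}-g(x)\ge-g(0)=0$. Next, let $h=x-z$. Since $\nabla\varphi(x)=-F(x)-M^\top x$,
\[
\varphi(z)-\varphi(x)-\ip{M^\top z}{h}=\int_0^1\ip{F(z+th)}{h}\,dt+\tfrac12\ip{h}{Mh}.
\]
By monotonicity, the integrand lies between $\ip{F(z)}{h}$ and $\ip{F(x)}{h}$. Also, $0\le\ip{h}{Mh}\le\ip{F(x)-F(z)}{h}\le2\delta\|h\|$.
\end{IEEEproof}
The splitting into blocks below is a standard way to approximate a ball by a polytope~\cite{Kochol,BGKKLS}.
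\begin{lemma}\label{lem:net}
Let $\alpha\in[2,n]$ and $\delta\in(0,1]$. There is a set $\Omega\subseteq\BB_{\sqrt L}$ of size $\mathrm{poly}(n)\log(2L/\delta)\,2^{O(n/\alpha)}$ such that every $p\in\BB_{\sqrt L}$ has some $w\in\Omega$ with
\begin{equation}\label{eq:net}
2\ip wp-\|w\|^2\ge\|p\|^2/\alpha-\delta .
\end{equation}
If \eqref{eq:net} is required only for $p\ge0$, the exponent $O(n/\alpha)$ can be replaced by $O((n/\alpha^2)\log\alpha)$.
\end{lemma}
\begin{IEEEproof}
We use a family of subspaces such that each relevant $p$ has a member $V$ with $\|\Pi_Vp\|^2\ge\frac4{3\alpha}\|p\|^2$. For each member $V$, and each radius $\rho=2^{-j}\sqrt L$ with $j\ge0$ an integer and $\rho^2\ge\delta$, put in $\Omega$ a $(\rho/4)$-net of $V\cap\BB_\rho$ with at most $9^{\dim V}$ points. Include $0$ as well.

For $w\in V$, the left side of \eqref{eq:net} equals $\|\Pi_Vp\|^2-\|w-\Pi_Vp\|^2$. If $\|\Pi_Vp\|^2\le\delta$, take $w=0$. Otherwise $\|\Pi_Vp\|\in(\rho/2,\rho]$ for one of the radii, and some $w$ has $\|w-\Pi_Vp\|\le\|\Pi_Vp\|/2$. In both cases \eqref{eq:net} holds.

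For general $p$, split the coordinates into $k=\lfloor3\alpha/4\rfloor$ blocks of size at most $\lceil n/k\rceil$, and use these $k$ coordinate subspaces. This family also proves the second claim when $\alpha<4$.

For $p\ge0$ and $\alpha\ge4$, let $k=\lceil4n/\alpha^2\rceil$. Use all coordinate subspaces of dimension $k$, together with the line spanned by $\one$. Let $\tau_1$ be the sum of squares of the $k$ largest entries of $p$. Let $\tau_2=\|p\|_1^2/n$, which is the squared norm of the projection of $p$ onto the line. Each remaining entry is at most $\sqrt{\tau_1/k}$, so
\[
\|p\|^2\le\tau_1+\sqrt{\tau_1/k}\,\sqrt{n\tau_2}\le(1+\tfrac\alpha2)\max\{\tau_1,\tau_2\}\le\tfrac{3\alpha}4\max\{\tau_1,\tau_2\}.
\]
The size bound follows from $\binom nk9^k\le(9e\alpha^2/4)^k$ and $k\le1+4n/\alpha^2$.
\end{IEEEproof}
\begin{proposition}\label{prop:upper}
Algorithm~\ref{alg:net} returns an $(\alpha,\epsilon)$-best NE. For nonnegative games, the second set of Lemma~\ref{lem:net} suffices.
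\end{proposition}
\begin{IEEEproof}
Since $\|z\|\le3$ and $\|w\|\le\sqrt L$, the constant maps in the algorithm are admissible. By Lemma~\ref{lem:reg}, $z$ and all $x^w$ lie in $\BB_3$ and have residual $\|F\|$ at most $\delta$.

Let $x^*\in S$ attain $U^*$, and let $p=D^{1/2}x^*$. Then $\|p\|\le\sqrt L$, and $p\ge0$ in a nonnegative game. Choose $w$ satisfying \eqref{eq:net}, and put $x=x^w$. Lemma~\ref{lem:reg} gives $\ip{M^\top z-D^{1/2}w}{x-x^*}\le4\delta$. We apply Lemma~\ref{lem:affine} with $\|x-z\|\le6$, then this inequality, and then Lemma~\ref{lem:affine} with $\|x^*-z\|\le4$:
\begin{align*}
U(x)&\ge\ip w{D^{1/2}x}-\tfrac12\|w\|^2+\varphi(z)-\ip{M^\top z}{x-z}-12\delta\\
&\ge\ip wp-\tfrac12\|w\|^2+\varphi(z)-\ip{M^\top z}{x^*-z}-16\delta\\
&\ge\tfrac1{2\alpha}\|p\|^2+\varphi(x^*)-25\delta .
\end{align*}
Since $\varphi(x^*)\ge0$ and $U^*=\frac12\|p\|^2+\varphi(x^*)$, we get $U(x)\ge U^*/\alpha-25\delta$. The final comparison of estimates loses at most $2\delta$.
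\end{IEEEproof}

\subsection{A matching lower bound}
Given $v_1,\dots,v_N\in\RR^d$ and $A\subseteq[N]$, let $K_A$ be the convex hull of $\{0\}\cup\{v_a\mid a\in A\}$. We need many long vectors such that the hulls of disjoint subfamilies meet only near the origin.
\begin{definition}
The family is {\it $s$-separated} if $\frac16\le\|v_a\|^2\le\frac12$ for all $a$, and
\begin{equation}\label{eq:sep}
\|u\|\le2\|u-u'\|+4/\sqrt s\qquad\text{whenever }A\cap B=\emptyset,\ u\in K_A,\ u'\in K_B .
\end{equation}
\end{definition}
\begin{lemma}\label{lem:sep}
There is an absolute constant $c_0\in(0,1]$ such that, for all integers $d,s\ge1$, there is an $s$-separated family in $\RR^d$ of size $\lfloor2^{c_0d/s}\rfloor$, and one in $\RR^d_+$ of size $\lfloor2^{c_0d/s^2}\rfloor$.
\end{lemma}
\begin{IEEEproof}
Families of size one are trivial. For the first claim we use restricted isometries~\cite{BDDW}: there is an absolute $C_0$ such that, if $N\ge2$ and $d\ge C_0s\log N$, some $V\in\RR^{d\times N}$ satisfies
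\[
\tfrac16\|p\|^2\le\|Vp\|^2\le\tfrac12\|p\|^2\quad\text{for all $p$ with at most $2s$ nonzero entries.}
\]
Let the $v_a$ be the columns of $V$. Write $u=Vp$ and $u'=Vq$, where $p,q\ge0$ have disjoint supports and $\ell_1$ norms at most one.

As in~\cite{Candes}, split $p$ into pieces $p^0,p^1,\dots$ of $s$ entries each, in decreasing order of size. For $j\ge1$ we have $\|p^j\|\le\|p^{j-1}\|_1/\sqrt s$. Hence $\|u-Vp^0\|\le1/\sqrt{2s}$, and likewise $\|u'-Vq^0\|\le1/\sqrt{2s}$. Because the supports are disjoint,
\[
\|p^0\|\le\|p^0-q^0\|\le\sqrt6\,\|V(p^0-q^0)\|\le\sqrt6\,\big(\|u-u'\|+\sqrt{2/s}\big).
\]
Thus $\|u\|\le\|p^0\|/\sqrt2+1/\sqrt{2s}\le\sqrt3\|u-u'\|+(\sqrt6+1/\sqrt2)/\sqrt s$, which gives \eqref{eq:sep}.

For the second claim we may assume $d\ge s$. Let $t=\lfloor d/s\rfloor\ge d/(2s)$, and draw $\lfloor2^{3t/s}\rfloor$ independent uniform words from $[s]^t$. By the Chernoff bound, two words agree in at least $6t/s$ positions with probability at most $2^{-6t/s}$. By a union bound, there is a choice in which no pair does. Let $v_a\in\RR^{t\times s}$ be the indicator of the (position, symbol) pairs of word $a$, divided by $\sqrt{2t}$, and pad it with zeros. Then $\|v_a\|^2=1/2$ and $\ip{v_a}{v_b}\le3/s$ for $a\ne b$. Hence $\ip u{u'}\le3/s$ and $\|u\|^2\le\|u-u'\|^2+6/s$, which gives \eqref{eq:sep}.
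\end{IEEEproof}

Let $n=2d$ and fix a separated family. Player 1 holds $A\subseteq[N]$ and player 2 holds $B\subseteq[N]$. Their losses are
\begin{equation}\label{eq:hard}
\begin{aligned}
f_1(x)&=\tfrac12\|x_1\|^2-\ip{x_1}{x_2}+\tfrac12\dist^2(x_1,K_A),\\
f_2(x)&=\tfrac12\|x_2\|^2-\ip{x_1}{x_2}+\tfrac12\dist^2(x_2,K_B).
\end{aligned}
\end{equation}
Here $F=\nabla\Phi$ for the convex function
\[
\Phi(x)=\tfrac12\|x_1-x_2\|^2+\tfrac12\dist^2(x_1,K_A)+\tfrac12\dist^2(x_2,K_B).
\]
Since $\Phi\ge0=\Phi(0)$, we have $S=\{(u,u)\mid u\in K_A\cap K_B\}\subseteq\BB_1$. Each $\nabla f_i$ is $3$-Lipschitz and vanishes at the origin. So Assumptions~\ref{as:smooth} and~\ref{as:cournot} hold with $L=6$ and $D=I$. The game is nonnegative when the family lies in $\RR^d_+$.
\begin{proposition}\label{prop:gap}
Let $\alpha\ge1$, $\epsilon\le10^{-3}/\alpha$, and $s=\lceil10^4\alpha\rceil$. Let $x$ be an $(\alpha,\epsilon)$-best NE of \eqref{eq:hard} for an $s$-separated family. Then $A\cap B\ne\emptyset$ if and only if $\max_i\|x_i\|^2>0.1/\alpha$.
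\end{proposition}
\begin{IEEEproof}
Suppose $a\in A\cap B$. Then $U^*\ge U(v_a,v_a)=\|v_a\|^2\ge1/6$. Also $U(x)\le2\ip{x_1}{x_2}-\frac12\|x\|^2\le\frac12\|x\|^2$. Hence $\|x\|^2\ge2(\frac16-10^{-3})/\alpha>0.2/\alpha$.

Now suppose $A\cap B=\emptyset$. Put $u=\Pi_{K_A}(x_1)$ and $u'=\Pi_{K_B}(x_2)$. By the Cauchy-Schwarz inequality,
\[
\|u-u'\|\le\|u-x_1\|+\|x_1-x_2\|+\|x_2-u'\|\le\sqrt{6\Phi(x)} .
\]
So \eqref{eq:sep} gives $\|x_i\|\le3\sqrt{6\Phi(x)}+4/\sqrt s$ for $i=1,2$. Convexity gives $\Phi(x)\le\ip{F(x)}x\le\epsilon\|x\|$. Therefore
\[
\|x\|^2\le216\,\epsilon\|x\|+64/s\le\tfrac12\|x\|^2+\tfrac12(216\,\epsilon)^2+64/s .
\]
It follows that $\|x\|^2\le(216\,\epsilon)^2+128/s<0.1/\alpha$.
\end{IEEEproof}

We say that a randomized protocol {\it finds} an $(\alpha,\epsilon)$-best NE if each player outputs its own block of such a point with probability at least $2/3$. Shared randomness is allowed.
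\begin{theorem}[Communication complexity of the best NE]\label{thm:best}
Consider games satisfying Assumptions~\ref{as:smooth} and~\ref{as:cournot}. Let $\alpha\in[2,n]$ and $\epsilon\in(0,1]$. There is an absolute constant $c>0$ for which the following hold.

\noindent(i) [Upper bound] A deterministic protocol finds an $(\alpha,\epsilon)$-best NE using
\[
\mathrm{poly}(n,\log(2L/\epsilon))\cdot2^{O(n/\alpha)}
\]
bits and evaluations of the losses and their gradients.

\noindent(ii) [Lower bound] Let $m=2$, $L=6$, $n$ even, and $\epsilon\le10^{-3}/\alpha$. Every randomized protocol that finds an $(\alpha,\epsilon)$-best NE uses at least $c\,2^{cn/\alpha}-2$ bits on some game.

\noindent(iii) [Exact arithmetic] In the setting of (ii), every randomized algorithm that accesses the game through exact values and gradients of the losses needs at least $c\,n^{-2}(c\,2^{cn/\alpha}-2)$ queries on some game.

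\noindent(iv) [Nonnegative games] For nonnegative games, (i) holds with exponent $O((n/\alpha^2)\log\alpha)$, and (ii) and (iii) hold with exponent $cn/\alpha^2$.
\end{theorem}
\begin{IEEEproof}
(i) Combine Proposition~\ref{prop:upper} with Lemmas~\ref{lem:ellipsoid} and~\ref{lem:net}. Since $f_i(0)=0$, we have $|f_i|=O(L)$ on $\BB_3$. So each estimate of $U$ takes $O(m\log(nL/\epsilon))$ bits.

(ii) Use \eqref{eq:hard} with $s=\lceil10^4\alpha\rceil$ and the first family of Lemma~\ref{lem:sep}. Its size is $N=\lfloor2^{c_0n/(2s)}\rfloor$. After running the protocol, each player announces whether $\|x_i\|^2>0.1/\alpha$. By Proposition~\ref{prop:gap}, these two extra bits decide whether $A\cap B=\emptyset$, with probability at least $2/3$. Deciding disjointness of two subsets of $[N]$ with this probability requires $\Omega(N)$ bits, even with shared randomness~\cite{KS,Razb}.

(iii) Both players simulate the algorithm with shared randomness. The value and gradient of $f_1$ at a query $x$ are determined by $x$ and $\Pi_{K_A}(x_1)$. By Carath\'eodory's theorem, this projection lies in the convex hull of at most $d+1$ generators of $K_A$. It is then also the projection of $x_1$ onto that smaller hull. Player 1 sends the indices of these generators, and player 2 recovers the answer exactly. Player 2 does the same for $f_2$. Each query costs $O(d\log(N+1))=O(n^2)$ bits, so (ii) applies, after decreasing $c$ if necessary.

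(iv) Use the second set of Lemma~\ref{lem:net} and the second family of Lemma~\ref{lem:sep}.
\end{IEEEproof}
\begin{remark}
Fix $L\ge6$ and $\epsilon=10^{-3}/\alpha$. The best factor attainable with polynomially many bits is then $\Theta(n/\log n)$. For nonnegative games it lies between $\Omega(\sqrt{n/\log n})$ and $O(\sqrt n)$. Any constant factor needs $2^{\Omega(n)}$ bits, whereas the worst NE of the same games needs only polynomially many.

The hard games are smooth convex potential games, and the NE $x=0$ is known in advance, so the whole difficulty lies in the selection. In (ii) and (iii), the substitution $x_2\mapsto-x_2$ turns the complementarity in \eqref{eq:hard} into the usual Cournot interaction $+\ip{x_1}{x_2}$.
\end{remark}

\section{The scalar Nash-Cournot game}\label{sec:cournot}
We return to the model used in~\cite[Sec.~IV]{QYZ}. Player $i$ chooses a quantity $x_i\in X_i=[0,c_i^{\rm up}]$ and has the loss
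\begin{equation}\label{eq:scalar}
f_i(x)=\tfrac12a_ix_i^2+b_ix_i+x_i\textstyle\sum_{j\ne i}c_{ij}x_j ,
\end{equation}
with rational data. Put $M_{ii}=a_i$ and $M_{ij}=c_{ij}$, and assume $M+M^\top\succeq0$. Then $F(x)=Mx+b$ and
\begin{equation}\label{eq:fscalar}
f(x)=\ip{F(x)}x-\tfrac12\textstyle\sum_ia_ix_i^2 .
\end{equation}
The players can now broadcast all their data, so the relevant resource is time. The hardness of maximizing a quadratic or a norm over a polytope is known~\cite{BeR,Brieden}. Part (ii) below adapts the two-prover approach of~\cite{BeR} so that the polytope is an equilibrium set and the objective is the total profit.
\begin{theorem}[Complexity of the game \eqref{eq:scalar}]\label{thm:cournot}
\mbox{}

\noindent(i) [Worst NE] An exact worst NE can be computed in polynomial time.

\noindent(ii) [Best NE] For every constant $\alpha\ge1$, it is NP-hard to find an NE whose total profit is at least $1/\alpha$ times that of the best NE. This holds even if $M$ is symmetric with positive entries, and also if the constraints are replaced by the Moreau terms $\frac1{2\eta}\dist^2(x_i,X_i)$.
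\end{theorem}
\begin{IEEEproof}
(i) The NEs are the zeros on $X$ of the nonnegative gap function
\[
\Gamma(x)=\max_{y\in X}\ip{F(x)}{x-y}=\ip x{Mx}+\ip bx+\textstyle\sum_ic_i^{\rm up}\max\{0,-(Mx+b)_i\}.
\]
With auxiliary variables for the maxima, minimizing $\Gamma$ is a convex quadratic program. Such programs can be solved exactly in polynomial time~\cite{KTK}, which gives some $z\in S$.

We now use the classical description of the solution set of a monotone affine VI~\cite{FP}. Every $x\in S$ satisfies $\ip{F(x)-F(z)}{x-z}=0$, and hence $(M+M^\top)(x-z)=0$. On this affine subspace, $\ip x{Mx}=\ip z{Mz}$. There, the condition $\Gamma(x)\le0$ is linear in $x$ and the auxiliary variables, and
\[
f(x)=\ip z{Mz}+\ip bx-\tfrac12\textstyle\sum_ia_ix_i^2
\]
is concave, because $a_i\ge0$. A second convex quadratic program therefore maximizes $f$ over $S$.

(ii) A Label Cover instance consists of a biregular bipartite graph with vertex set $W$, finite label sets, and, for each edge $e=(u,v)$, a map $\pi_e$ from the labels of $u$ to those of $v$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. For every $\delta>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from those in which at most a fraction $\delta$ can~\cite{ALMSS,Raz}.

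Create one player for each pair of a vertex $w$ and a label $\sigma$. Let $P$ be the set of $x\ge0$ such that
\[
\textstyle\sum_\sigma x_{w,\sigma}=1\quad\text{for all }w,\qquad\sum_{\sigma:\,\pi_e(\sigma)=\tau}x_{u,\sigma}=x_{v,\tau}\quad\text{for all }e=(u,v)\text{ and }\tau .
\]
Write these equations as $Qx=q$. If $P$ is empty, which linear programming detects, the instance is not satisfiable. Otherwise, set
\[
\kappa=1+\max_{i,j}|(Q^\top Q)_{ij}|,\quad M=Q^\top Q+\kappa\one\one^\top,\quad b=-Q^\top q-\kappa|W|\one,\quad c_i^{\rm up}=1 .
\]
Then $M\succeq0$ has positive entries and $\kappa\le a_i\le2\kappa$. The map $F$ is the gradient of the convex function $\frac12\|Qx-q\|^2+\frac\kappa2(\one^\top x-|W|)^2$, whose zero set in $X$ is $P$. So $S=P$, with or without Moreau smoothing, and $F=0$ on $S$. By \eqref{eq:fscalar}, the total profit at $x\in S$ lies between $\frac\kappa2\|x\|^2$ and $\kappa\|x\|^2$.

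A labeling that satisfies all edges gives a point of $P$ with $\|x\|^2=|W|$. Conversely, given $x\in P$, label each vertex $w$ independently according to the distribution $x_w=(x_{w,\sigma})_\sigma$. The edge $(u,v)$ is satisfied with probability $\|x_v\|^2$, which is at least $\|x_u\|^2$. If no labeling satisfies more than a fraction $\delta$ of the edges, biregularity therefore gives $\|x\|^2\le\delta|W|$. The best profit is thus at least $\kappa|W|/2$ in one case and at most $\kappa\delta|W|$ in the other. Take $\delta<1/(2\alpha)$.
\end{IEEEproof}
\begin{remark}[Convexification can select the worst NE]
Suppose $a_i=a>0$ for all $i$, the capacities are inactive on $S$, and $S$ is not a singleton. Then \eqref{eq:fscalar} gives $f(x)=-\frac a2\|x\|^2$ on $S$. Consider a modified objective $f+\frac\theta2\|x\|^2$, of the form used in~\cite[Sec.~IV]{QYZ}. If it is strictly convex, then $\theta>a$. Its minimizer over $S$ is then the NE of least norm, which is the worst NE.

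For example, let $M=\one\one^\top$, $b=-\one$, and $c_i^{\rm up}=2$. Then $S$ is the unit simplex, and the best total profit is $1/2$. Every strictly convex modification of this form selects $x=\one/m$, whose total profit is $1/(2m)$.
\end{remark}

\section{Concluding remarks}\label{sec:conc}
When each loss is concave in the rivals' decisions, the total loss of a monotone game is concave on its equilibrium set. The worst NE can then be computed globally by a distributed first-order method. With bilinear interactions, approximating the best NE within a factor $\alpha$ takes $2^{\Theta(n/\alpha)}$ bits, up to polynomial factors.

Some questions remain open. For nonnegative games, our exponents differ by a factor $\log\alpha$. We have not optimized the dependence on $\epsilon$ in Algorithm~\ref{alg:pp}, and we have not treated noisy gradients. Finally, our results concern the equilibrium values in \eqref{eq:problems}. The social optimum, which is the denominator of the prices of anarchy and stability, is a separate and generally nonconvex problem.

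\end{document}
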